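# Optimal Learning of Totally Positive Distributions of Every Order via Blockwise Rank Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to learn a distribution on an $n\times n$ grid that is *totally positive of order $k$*, meaning that its minors of order at most $k$ are non-negative. For every $2\le k\le\infty$, with no lower bound on the probabilities, the minimax KL risk from $N$ samples is
$$\min\{1,\ (n/N)^{1-1/(4k-3)},\ n^2/N\}$$
up to logarithmic factors. One polynomial-time estimator attains this rate for all $k$. The proof rests on a *product rule*, which bounds the distance from a block to low rank by a product of log cross ratios of its minors. When all minors are non-negative, $\tilde O(n/\varepsilon^2)$ samples give total variation error $\varepsilon$, as for independent variables, although the class has $n^2-1$ free parameters. The same rule compresses every strictly totally positive matrix in time nearly linear in $n$.

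## 1 Introduction

*Total positivity* expresses that two ordered variables move together, without imposing a parametric model. A matrix is totally positive of order $k$, or $\mathrm{TP}_k$, if its minors of order at most $k$ are non-negative. It is $\mathrm{TP}_\infty$ if all its minors are (Karlin, 1968). Order two is the monotone likelihood ratio property, whose multivariate form is used in graphical models (Fallat et al., 2017). Higher orders appear in the correspondence analysis of ordinal data (Schriever, 1983). Many standard joint laws are $\mathrm{TP}_\infty$, including discretized Gaussians with positive correlation and the two endpoints of a birth–death process (Karlin and McGregor, 1959).

Statistical theory has concentrated on order two. Hütter et al. (2020a) showed that a $\mathrm{TP}_2$ distribution on an $n\times n$ grid can be learned with squared Hellinger error $\tilde O(n/N+N^{-2/3})$ when all probabilities are comparable to $1/n^2$ and $N\gtrsim n^2\log n$. They also studied the corresponding regression problem for Monge matrices (Hütter et al., 2020b). Robeva et al. (2021) combined total positivity of order two with log-concavity.

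This leaves open how much the minors of higher order help a learner. To our knowledge, no rate that exploits them was known, and the best published bound for the full $\mathrm{TP}_k$ class was the unstructured rate $n^2/N$. There are two obstacles. The $\mathrm{TP}_2$ constraints are linear in the log probabilities, but the constraints of order three and above are not. Counting parameters does not help either, because even the $\mathrm{TP}_\infty$ class has non-empty interior in the simplex.

We answer the question for every order by turning total positivity into *low rank*. To each block we attach $k-1$ non-negative interactions, one for each size of minor below $k$. Their product bounds the error of a rank-$(k-1)$ approximation. All of them can be made small at once by a partition whose total side length is nearly linear in $n$, unless the relevant minors are already negligible. Learning then reduces to the estimation of approximately low-rank blocks, for which spectral methods are available (Jain and Orlitsky, 2020; Chhor et al., 2024).

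The partition also has a computational use. Blockwise low rank underlies fast multipole methods and hierarchical matrices (Greengard and Rokhlin, 1987; Hackbusch, 1999). It is usually derived from smoothness or from displacement structure (Bebendorf, 2000; Beckermann and Townsend, 2017). Micchelli and Pinkus (1978) characterized best low-rank approximations of totally positive kernels through cross interpolation. We obtain quantitative blockwise bounds from the signs of the minors alone.

Our contributions are as follows.

- We find the minimax rate for $\mathrm{TP}_k$ distributions in KL divergence, Hellinger distance and total variation, up to logarithmic factors that are uniform in $k$. The estimator runs in polynomial time and does not know $k$.
- We prove that every $\mathrm{TP}_k$ matrix is approximately of blockwise low rank, with an explicit trade-off between accuracy and size.
- We give a deterministic algorithm that compresses a strictly totally positive matrix after reading a nearly linear number of its entries.

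## 2 The Estimation Algorithm

This section describes the estimator and states its guarantee. The proofs are in Section 3.

Let $\mathcal P_{n,k}$ be the set of $n\times n$ $\mathrm{TP}_k$ matrices whose entries sum to one. We observe independent samples from an unknown $p\in\mathcal P_{n,k}$. For non-negative matrices, put
$$D(p,q)=\sum_{x,y}\Big(p_{xy}\log\frac{p_{xy}}{q_{xy}}-p_{xy}+q_{xy}\Big),\qquad H^2(p,q)=\sum_{x,y}\big(\sqrt{p_{xy}}-\sqrt{q_{xy}}\big)^2 .$$
For distributions, $D$ is the KL divergence, and $\mathrm{TV}^2\le H^2\le D$. The letters $c,C$ denote positive absolute constants that may change from line to line. They never depend on $k$.

In describing and analyzing the estimator, we assume that $n\ge2$ is a power of two and that we have three independent batches of $N$ samples, with count matrices $Z,Z',Z''$. These conventions affect only constants. Indeed, padding with zeros preserves $\mathrm{TP}_k$, and restricting the output to the original grid and renormalizing can only reduce the KL error. Put
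$$\Lambda=\log(2nN),\qquad \lambda=C_0\Lambda,\qquad \tau=\frac1{n^2N},$$
where $C_0$ is a sufficiently large absolute constant.

A *block* is a product of two intervals of indices. The *dyadic squares* are the blocks obtained from the whole grid by repeatedly cutting a square into four equal squares.

### 2.1 Estimation on a Single Square

Fix a dyadic square $Q$ of side $s$ and a rank $r\in\{0,\dots,s\}$. Group the rows of $Q$ according to
$$\big\lfloor\log_2(\lambda+\text{row sum of }Z\text{ within }Q)\big\rfloor,$$
and group the columns in the same way. A similar grouping is used by Chhor et al. (2024). We call the product of a row group and a column group a *cell*. There are at most $C\Lambda^2$ cells in $Q$.

On a cell containing fewer than $100s\lambda$ samples of the second batch, take the zero matrix. On any other cell, take the best Frobenius approximation of $Z'/N$ of rank at most $r$. Finally, move each entry to the nearest point of $[\tau,1]$. We denote the result by $q^{Q,r}$.

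### 2.2 Estimation on the Whole Grid

A *labelled partition* $T$ is a partition of the grid into dyadic squares, with a rank assigned to each square. Its local estimates together form a matrix $q^T$.

**STEP1** For every $Q$ and $r$, compute $q^{Q,r}$ and its cost
$$\sum_{(x,y)\in Q}\big(Nq^{Q,r}_{xy}-Z''_{xy}\log q^{Q,r}_{xy}\big)+2\log(8n^2).$$

**STEP2** Find a labelled partition $\hat T$ of minimum total cost. Working upward from single entries, compare the best cost of each square with the sum of the optimal costs of its four children.

**STEP3** Normalize $q^{\hat T}$ to have sum one, and output the result $\hat p$.

We charge the usual $O(ab\min\{a,b\})$ operations for an $a\times b$ singular value decomposition. A square of side $s$ then takes $O(s^3)$ operations, so the total is $O(N+n^3)$.

**Theorem 1 (Minimax rate).** *Let $n\ge2$, let $N\ge3$ be the total sample size, and let $k\in\{2,3,\dots,\infty\}$. Define*
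$$R_k(n,N)=\min\Big\{1,\ \Big(\frac nN\Big)^{1-\frac1{4k-3}},\ \frac{n^2}N\Big\},$$
*where the exponent is $1$ for $k=\infty$.*

*(a) For every $p\in\mathcal P_{n,k}$, the estimator above satisfies $\mathbb E\,D(p,\hat p)\le C\log^9(nN)\,R_k(n,N)$.*

*(b) For every estimator $\tilde p$, some $p\in\mathcal P_{n,k}$ satisfies $\mathbb E\,\mathrm{TV}(p,\tilde p)\ge c\sqrt{R_k(n,N)}$.*

Thus $R_k$ is the minimax rate, up to logarithms, for each of $D$, $H^2$ and $\mathrm{TV}^2$. The sample complexity for small total variation error $\varepsilon$ is
$$\tilde\Theta\Big(\min\big\{n\,\varepsilon^{-2-\frac1{2k-2}},\ n^2\varepsilon^{-2}\big\}\Big).$$
Each additional order of total positivity strictly improves the exponent in the first term.

## 3 Theoretical Analysis of the Estimator

We first prove the deterministic approximation result and then the two parts of Theorem 1. In Sections 3.1–3.3, $k\ge2$ is finite.

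### 3.1 Reminder on Total Positivity

A matrix is *strictly* $\mathrm{TP}_k$ if its minors of order at most $k$ are positive. Write $[X|Y]$ for the minor of $A$ with row set $X$ and column set $Y$. The empty minor is $1$. We use three classical facts.

- **Density** (Whitney, 1952). Every $\mathrm{TP}_k$ matrix is a limit of strictly $\mathrm{TP}_k$ matrices.
- **Fekete's criterion** (Karlin, 1968, Chapter 2). If all minors of order at most $k$ with consecutive rows and consecutive columns are positive, then the matrix is strictly $\mathrm{TP}_k$.
- **The Desnanot–Jacobi identity.** Suppose that $|U|=|U'|$, that $x<x'$ lie in $U$, and that $y<y'$ lie in $U'$. Put $X=U\setminus\{x'\}$, $X'=U\setminus\{x\}$, $Y=U'\setminus\{y'\}$ and $Y'=U'\setminus\{y\}$. Then
$$[U|U']\,[X\cap X'|Y\cap Y']=[X|Y]\,[X'|Y']-[X|Y']\,[X'|Y].\tag{1}$$

For index sets of equal size, write $X\le X'$ if the $i$-th smallest element of $X$ is at most that of $X'$ for every $i$. The sets in (1) satisfy $X\le X'$ and $Y\le Y'$. Define the log cross ratio
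$$\Theta(X,X';Y,Y')=\log\frac{[X|Y]\,[X'|Y']}{[X|Y']\,[X'|Y]}.$$
The following inequality is of a known type (see Skandera, 2004). We include a proof because only finitely many orders of positivity are available here.

**Lemma 1.** *Let $A$ be strictly $\mathrm{TP}_k$, and consider index sets of size $j<k$. If $X\le X'$ and $Y\le Y'$, then $\Theta(X,X';Y,Y')\ge0$. Moreover, $\Theta$ does not decrease when $X$ or $Y$ is lowered, or when $X'$ or $Y'$ is raised.*

*Proof.* If $X'$ and $Y'$ are obtained from $X$ and $Y$ by raising one element each by one, then (1) gives $\Theta\ge0$. Any $X\le X'$ are joined by a chain of such steps: repeatedly raise the last element that is below its target. The function $\Theta$ is additive along chains in each pair of arguments, so both claims follow by telescoping. $\square$

### 3.2 Product Rule

Throughout this subsection, $A$ is strictly $\mathrm{TP}_k$.

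**Definition 1 (Interaction and volume).** For $1\le j<k$ and a block $Q$ with at least $j$ rows and $j$ columns, the *interaction of order $j$* is
$$\theta_j(Q)=\Theta(X_-,X_+;Y_-,Y_+).$$
Here $X_-$ and $X_+$ are the first and last $j$ rows of $Q$, and $Y_-$ and $Y_+$ are its first and last $j$ columns. For $0\le j\le k$, the *volume* $V_j(Q)$ is the largest minor of order $j$ within $Q$. It is $0$ if $Q$ is too small to contain such a minor.

By Lemma 1, $\theta_j(Q)$ bounds every $\Theta(X,X';Y,Y')$ formed from $j$-sets $X\le X'$ and $Y\le Y'$ within $Q$. Telescoping along consecutive $j$-sets also writes $\theta_j(Q)$ as a sum of non-negative terms, one for each contiguous $(j+1)\times(j+1)$ window in $Q$. Hence disjoint blocks $Q_1,Q_2,\dots\subseteq Q$ satisfy
$$\sum_i\theta_j(Q_i)\le\theta_j(Q).\tag{2}$$

For $j=1$, the terms are the mixed second differences of $\log A$. Ghalamkari and Sugiyama (2020) use their vanishing to certify low rank, and reduce rank by replacing blocks with products of their marginals. Hütter et al. (2020b) use their sum to bound the error of low-rank approximations of $\log A$. The next theorem shows that the gains from different orders multiply. Part (a) is the maximal-volume principle of Goreinov and Tyrtyshnikov (2001), and part (b) is the new ingredient.

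**Theorem 2 (Product rule).** *Let $Q$ be a square block of side $s$, and let $0\le j\le\min\{k-1,s\}$.*

*(a) Some matrix of rank at most $j$ approximates $A$ on $Q$ with entrywise error at most $V_{j+1}(Q)/V_j(Q)$.*

*(b) We have*
$$\frac{V_{j+1}(Q)}{V_j(Q)}\le V_1(Q)\prod_{i=1}^{j}\min\{1,\theta_i(Q)\}.$$

*Proof.* (a) For $j$-sets $X,Y$ within $Q$, define the cross approximation
$$B_{xy}=A_{x,Y}(A_{X,Y})^{-1}A_{X,y},$$
with $B=0$ when $j=0$. It agrees with $A$ if $x\in X$ or $y\in Y$. At every other entry, the Schur complement formula gives
$$|A_{xy}-B_{xy}|=\frac{[X\cup\{x\}\,|\,Y\cup\{y\}]}{[X|Y]}.\tag{3}$$
Choosing $[X|Y]=V_j(Q)$ proves the claim.

(b) If $j=s$, the left side is zero. Otherwise, choose a submatrix $F_{j+1}$ within $Q$ of order $j+1$ and determinant $V_{j+1}(Q)$. For $i=j,j-1,\dots,0$, let $F_i$ be an $i\times i$ submatrix of $F_{i+1}$ of largest determinant. Put $d_i=\det F_i$.

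For $1\le i\le j$, the matrix $F_{i-1}$ is obtained from $F_{i+1}$ by deleting two rows and two columns. Applying (1) to these rows and columns gives
$$d_{i+1}d_{i-1}=(1-e^{-\Theta})\,[X|Y]\,[X'|Y'],\qquad 0\le\Theta\le\theta_i(Q).$$
Both minors on the right are minors of $F_{i+1}$ of order $i$, so each is at most $d_i$. Therefore
$$\frac{d_{i+1}}{d_i}\le\min\{1,\theta_i(Q)\}\,\frac{d_i}{d_{i-1}}.$$
Iterate this inequality, and use $d_1/d_0\le V_1(Q)$ and $d_j\le V_j(Q)$. $\square$

In particular, if $A$ is square with entries at most $1$, then all its minors of order at most $k$ are at most $1$.

### 3.3 Total Positivity and Blockwise Low Rank

The interactions of the whole matrix can be arbitrarily large, as they are for matrices close to a diagonal one. We show that few dyadic squares have both a large interaction and a non-negligible volume.

Fix $\gamma\in(0,1]$ and $\eta\in(0,1/2]$, and let $n\ge2$ be a power of two. For $1\le j<k$, call a dyadic square *$j$-bad* if
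$$V_j(Q)>\eta^j\quad\text{and}\quad\theta_j(Q)>\gamma.$$
Call it *bad* if it is $j$-bad for some such $j$. A single entry is never bad.

**Lemma 2.** *Let $A$ be an $n\times n$ strictly $\mathrm{TP}_k$ matrix with entries at most $1$. The side lengths of the whole grid and of all children of bad squares sum to at most*
$$W=C\,k^{3/2}\,n\log n\,\sqrt{\frac{\log(1/\eta)}{\gamma}}.\tag{4}$$

*Proof.* Put $S=\lceil\sqrt{2k\log(1/\eta)/\gamma}\,\rceil$. Fix $j$ and a side length $s$. The dyadic squares of side $s$ form an $m\times m$ array, where $m=n/s$. We claim that at most $9mS$ of them are $j$-bad. This is clear if $m\le S$, so assume $m>S$.

Group the array into tiles of $S\times S$ squares, allowing smaller tiles at the boundary. The array of tiles has $2\lceil m/S\rceil-1\le3m/S$ anti-diagonals. On one anti-diagonal, consider the two extreme tiles that contain a $j$-bad square, one at the upper right and one at the lower left. They contain at most $2S^2$ squares in total.

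Any other $j$-bad square on this anti-diagonal lies in the block $Q^*$ whose rows and columns are strictly between those of the two extreme tiles. Suppose that there is such a square. The upper right tile contains a minor $[X|Y']>\eta^j$, and the lower left tile contains a minor $[X'|Y]>\eta^j$. The sets $X$ and $X'$ lie above and below $Q^*$, while $Y$ and $Y'$ lie to its left and right. Since all minors of order $j$ are at most $1$, Lemma 1 gives
$$\theta_j(Q^*)\le\Theta(X,X';Y,Y')\le2j\log(1/\eta)\le\gamma S^2.$$
By (2), $Q^*$ contains at most $S^2$ of the $j$-bad squares of side $s$. Each anti-diagonal thus contributes at most $3S^2$ such squares, which proves the claim.

The children of a square of side $s$ have total side length $2s$. Summing over $j$ and over the $\log_2n$ side lengths $s\ge2$ gives the bound $n+18(k-1)nS\log_2n$, which is at most (4). $\square$

**Definition 2.** Let $A$ be non-negative, and let $Q$ be a square block. Write $\rho_x$, $\kappa_y$ and $t$ for the row sums, column sums and total of $A$ within $Q$. The square is *negligible* if all its entries are at most $\eta$. It is *$(r,\varepsilon)$-flat* if $t>0$ and some matrix $B$ of rank at most $r$ satisfies, throughout $Q$,
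$$e^{-1}\frac{\rho_x\kappa_y}{t}\le A_{xy}\le e\,\frac{\rho_x\kappa_y}{t},\qquad |A_{xy}-B_{xy}|\le\eta+\varepsilon A_{xy}.\tag{5}$$

The first condition says that the block is within a constant factor of the product of its marginals. The second controls the error of its low-rank approximation.

**Theorem 3 (Blockwise low rank).** *Let $A$ be an $n\times n$ $\mathrm{TP}_k$ matrix with entries in $[0,1]$. The grid has a partition into dyadic squares, of total side length at most $W$, in which every square is negligible or $(k-1,\,e^2\gamma^{k-1})$-flat.*

*Proof.* First suppose that $A$ is strictly $\mathrm{TP}_k$. Start with the whole grid and split squares for as long as they are bad. Lemma 2 bounds the total side length.

Let $Q$ be a resulting square that is not negligible. Since it is not $1$-bad, $\theta_1(Q)\le\gamma\le1$. Hence, within $Q$,
$$e^{-1}A_{xy'}A_{x'y}\le A_{xy}A_{x'y'}\le e\,A_{xy'}A_{x'y}.$$
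Summing over $x'$ and $y'$ proves the first condition in (5). For the second, we distinguish two cases.

Suppose that $V_j(Q)\le\eta^j$ for some $1\le j<k$, and take the least such $j$. Then $V_j(Q)/V_{j-1}(Q)\le\eta$. Theorem 2(a) gives an approximation of rank at most $j-1$ with error at most $\eta$.

Otherwise, $\theta_j(Q)\le\gamma$ for all $1\le j<k$, because $Q$ is not bad. Consider the rescaled block $A_{xy}t/(\rho_x\kappa_y)$. It is strictly $\mathrm{TP}_k$, has the same interactions, and has entries at most $e$. Theorem 2 approximates it with rank at most $k-1$ and error at most $e\gamma^{k-1}$. After undoing the scaling, the error at $(x,y)$ is at most
$$e\gamma^{k-1}\rho_x\kappa_y/t\le e^2\gamma^{k-1}A_{xy}.$$

For general $A$, take strictly $\mathrm{TP}_k$ matrices that converge to $A$, rescaled if necessary to have entries at most $1$. Along a subsequence, the partition and the type of each square are constant, and the bounded matrices $B$ converge. The rank bounds and inequalities pass to the limit. A square whose total tends to zero is negligible for $A$. $\square$

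### 3.4 Upper Bound on the Risk

We now apply Definition 2 to $p$ with $\eta=\tau$, and write $M=Np$. For a cell $G$, let $M(G)$ and $Z'(G)$ be the totals on $G$, and let $\nu_G$ be the largest row or column sum of $M$ within $G$. Let $\mathcal E$ be the event that the following hold in every dyadic square.

1. For every row sum and column sum, the count in $Z$ plus $\lambda$ is within a factor $2$ of its mean plus $\lambda$.
2. For every cell, $Z'(G)+\lambda$ is within a factor $2$ of $M(G)+\lambda$.
3. For every cell, $\|(Z'-M)_G\|_{\mathrm{op}}^2\le\lambda(\nu_G+\lambda)$.

The cells depend only on $Z$. By Bernstein's inequality, applied conditionally on $Z$ for condition 2, each instance of the first two conditions fails with probability at most $2e^{-\lambda/10}$.

Given $Z$, the matrix $(Z'-M)_G$ is a sum of independent centered matrices of norm at most $2$, with variance parameter at most $\nu_G$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
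$$\Pr\big(\|(Z'-M)_G\|_{\mathrm{op}}\ge u\mid Z\big)\le2n\exp\Big(-\frac{u^2}{2\nu_G+4u/3}\Big).$$
So each instance of condition 3 fails with probability at most $2ne^{-3\lambda/10}$. There are $O(n^2\log n)$ instances in all. For large enough $C_0$, it follows that $\Pr(\mathcal E^c)\le1/N$.

**Lemma 3 (Error on one square).** *Let $Q$ be a dyadic square of side $s$, and write $H_Q^2$ for the Hellinger sum restricted to $Q$. If $Q$ is negligible, then $NH_Q^2(p,q^{Q,0})\le1$. If $Q$ is $(r,\varepsilon)$-flat with $1\le r\le s$, then on $\mathcal E$,*
$$NH_Q^2(p,q^{Q,r})\le C\big(r\Lambda^3s+\varepsilon^2M(Q)\big).$$

*Proof.* On a negligible square, both matrices have entries in $[0,\tau]$, and $N\tau s^2\le1$.

For a flat square, we work in units of counts. Clipping to $[0,N]$ cannot increase an entrywise error. Raising entries to the floor $N\tau$ then adds at most $N\tau s^2\le1$ to the Hellinger sum. It therefore suffices to bound the error on each cell $G$ before the floor is applied.

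If $Z'(G)<100s\lambda$, the estimate is zero. Its error is $M(G)$, which is at most $202s\lambda$ by condition 2.

Otherwise, condition 2 gives $M(G)\ge49s\lambda$. Let $\rho_x$ now denote the row sums of $M$ within $Q$, and let $\rho^*$ be the largest of these among the rows of $G$. Then $\rho^*\ge49\lambda$. The grouping rule and condition 1 give $\rho^*+\lambda\le8(\rho_x+\lambda)$ for every row $x$ of $G$, so $\rho_x\ge\rho^*/10$. The same argument applies to the columns.

By (5), all entries of $M_G$ are therefore within a factor $100e^2$ of the smallest one, which we call $\mu$. Consequently,
$$\mu s\ge c\lambda,\qquad \nu_G\le C\mu s,\qquad \|E\|_{\mathrm{op}}^2\le C\lambda\mu s,\qquad\text{where }E=(Z'-M)_G.$$

Let $\hat B$ be the truncated singular value decomposition of $Z'_G$. Let $B$ be the matrix in (5), multiplied by $N$ and restricted to $G$. Since $\hat B$ is optimal and $\hat B-B$ has rank at most $2r$,
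$$\|\hat B-M_G\|_F^2-\|B-M_G\|_F^2\le2\langle E,\hat B-B\rangle\le2\sqrt{2r}\,\|E\|_{\mathrm{op}}\big(\|\hat B-M_G\|_F+\|B-M_G\|_F\big).$$
Hence $\|\hat B-M_G\|_F\le\|B-M_G\|_F+2\sqrt{2r}\,\|E\|_{\mathrm{op}}$. Also, (5) gives
$$\|B-M_G\|_F^2\le2s^2n^{-4}+C\varepsilon^2\mu M(G).$$
For $a\ge\mu$ and $b\ge0$, we have $(\sqrt a-\sqrt b)^2\le(a-b)^2/\mu$. Since $1/\mu\le Cs$, the Hellinger sum on $G$ is at most $C(r\lambda s+\varepsilon^2M(G))$. Summing over the at most $C\Lambda^2$ cells proves the lemma. $\square$

The next lemma is the standard bound for penalized likelihood (Barron and Cover, 1991; Li and Barron, 1999; Kolaczyk and Nowak, 2004), written for unnormalized candidates. Put $\ell(T)=|T|\log(8n^2)$, where $|T|$ is the number of squares.

**Lemma 4 (Selection).** *Conditionally on $Z$ and $Z'$, every labelled partition $T$ satisfies*
$$\mathbb E\,H^2(p,q^{\hat T})\le D(p,q^T)+2\ell(T)/N.$$

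*Proof.* There are at most $\sum_s(n/s)^2(s+1)\le4n^2$ labelled dyadic squares, so $\sum_Te^{-\ell(T)}\le1$. Let $L(q)=\sum_{x,y}(Nq_{xy}-Z''_{xy}\log q_{xy})$, and let $|q|$ be the sum of the entries of $q$. Using $u\le e^{u-1}$, we get
$$\mathbb E\,e^{(L(p)-L(q))/2}=e^{N(1-|q|)/2}\Big(\sum_{x,y}\sqrt{p_{xy}q_{xy}}\Big)^N\le e^{-NH^2(p,q)/2}.$$
Therefore
$$\mathbb E\sum_T\exp\Big(\tfrac12\big(NH^2(p,q^T)+L(p)-L(q^T)\big)-\ell(T)\Big)\le1.$$
Keep only the term $\hat T$ and apply Jensen's inequality. This gives
$$N\,\mathbb E\,H^2(p,q^{\hat T})\le\mathbb E\big[L(q^{\hat T})+2\ell(\hat T)-L(p)\big].$$
By STEP2, replacing $\hat T$ with $T$ cannot decrease the right side. Finally, $\mathbb E[L(q^T)-L(p)]=ND(p,q^T)$. $\square$

*Proof of Theorem 1(a).* Every entry of $\hat p$ is at least $\tau/n^2$, so $D(p,\hat p)\le4\Lambda$ always holds. This settles the case $N<n$. It also shows that $\mathcal E^c$ contributes at most $4\Lambda/N$ to the risk. Assume from now on that $N\ge n$.

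The elementary inequality $u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2$ shows that $D(p,q)\le C\Lambda H^2(p,q)$ whenever all entries of $q$ are at least $\tau$. Normalizing $q$ decreases $D(p,q)$ by $|q|-1-\log|q|\ge0$. Lemma 4 thus gives, for any $T$,
$$\mathbb E\big[D(p,\hat p)\mid Z,Z'\big]\le C\Lambda^2\big(H^2(p,q^T)+|T|/N\big).\tag{6}$$

For finite $k$, take the partition from Theorem 3 with $\eta=\tau$. Give negligible squares rank $0$, and give every other square of side $s$ rank $\min\{k-1,s\}$. Then
$$|T|\le W\le Ck^{3/2}\Lambda^{3/2}n\gamma^{-1/2}.$$
By Lemma 3, on $\mathcal E$ the right side of (6) is at most
$$C\Lambda^2\Big(k^{5/2}\Lambda^{9/2}\,\frac nN\,\gamma^{-1/2}+\gamma^{2k-2}\Big).$$
Choosing $\gamma=(n/N)^{2/(4k-3)}$ yields
$$\mathbb E\,D(p,\hat p)\le Ck^{5/2}\Lambda^{13/2}(n/N)^{1-1/(4k-3)}.\tag{7}$$

Put $k_0=\lceil\Lambda\rceil\ge2$. For $k\le k_0$, the prefactor in (7) is at most $C\Lambda^9$. For larger $k$, including $k=\infty$, apply (7) with $k_0$ in place of $k$. Since $(N/n)^{1/(4k_0-3)}\le e$, the risk is then at most $C\Lambda^9n/N$.

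It remains to obtain the term $n^2/N$. Take the partition into single entries, each of which is negligible or $(1,0)$-flat. Lemma 3 and (6) bound the risk by $C\Lambda^5n^2/N$. $\square$

The same rate holds if the orders of the rows and columns are unknown, although we then lose the bound on running time. One builds candidates for all $(n!)^2$ pairs of orders and adds $2\log n!$ to $\ell(T)$. The event $\mathcal E$ is needed only for the true orders, so the risk bound increases by at most $C\Lambda^2n/N$.

### 3.5 Lower Bound on the Risk

We first find a matrix that stays totally positive under arbitrary small perturbations of its entries.

**Lemma 5.** *Let $k$ be finite, $s\ge2$, and $0\le h\le(4s)^{-(2k-2)}/16$. For any numbers $\sigma_{xy}\in[-1,1]$, the matrix*
$$\Big(\frac{1+h\sigma_{xy}}{2s+x+y}\Big)_{x,y=1}^{s}$$
*is strictly $\mathrm{TP}_k$.*

*Proof.* By Fekete's criterion, it suffices to consider a contiguous submatrix of order $j\le k$. Write it as $F+E$, where $F_{uv}=1/(a_u+b_v)$ and $|E_{uv}|\le h/(2s)$. Here $(a_u)$ and $(b_v)$ are runs of consecutive integers in $(s,2s]$. The Cauchy matrix $F$ has positive determinant, and the classical formula for its inverse gives
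$$|(F^{-1})_{vu}|=\frac{\prod_i(a_u+b_i)(a_i+b_v)}{(a_u+b_v)\prod_{i\ne u}|a_u-a_i|\prod_{i\ne v}|b_v-b_i|}\le\frac{(4s)^{2j-1}}{(u-1)!\,(j-u)!\,(v-1)!\,(j-v)!}.$$
We have $\sum_u1/((u-1)!(j-u)!)=2^{j-1}/(j-1)!\le2$. So the absolute values of the entries of $F^{-1}$ sum to at most $4(4s)^{2j-1}$. Every absolute column sum of $F^{-1}E$ is then at most $8h(4s)^{2j-2}\le1/2$. Hence $F+tE$ is nonsingular for $0\le t\le1$, and its determinant stays positive. $\square$

*Proof of Theorem 1(b).* We use Assouad's method. Take a base distribution and disjoint pairs of points, where both points of pair $i$ have mass $w_i$. Given signs $\sigma_i$, multiply these two masses by $1+h\sigma_i$ and $1-h\sigma_i$. Suppose that
$$h\le1/2\quad\text{and}\quad Nh^2w_i\le1/16\ \text{ for all }i.\tag{8}$$
Two distributions that differ in sign $i$ have KL divergence $2w_ih\log\frac{1+h}{1-h}\le8w_ih^2$. By Pinsker's inequality, their $N$-fold products have total variation distance at most $1/2$. Under uniformly random signs, every guess of $\sigma_i$ is therefore wrong with probability at least $1/4$.

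Guess $\sigma_i$ by comparing the two values of $\tilde p$ on pair $i$. If the guess is wrong, that pair contributes at least $hw_i$ to the total variation error. So some choice of signs satisfies
$$\mathbb E\,\mathrm{TV}(p,\tilde p)\ge\frac h4\sum_iw_i.\tag{9}$$

Put $s^*=(N/n)^{1/(4k-3)}$, with $s^*=1$ for $k=\infty$. Then $R_k=\min\{1,(n/N)\min\{s^*,n\}\}$.

Suppose first that $s^*<8$. Take the uniform distribution on $2\lfloor n/2\rfloor$ diagonal entries, pair these entries, and let $h=\frac18\min\{1,\sqrt{n/N}\}$. Non-negative diagonal matrices are $\mathrm{TP}_\infty$, and (8) holds. Since $\sum_iw_i=1/2$, inequality (9) gives the claim.

Suppose now that $s^*\ge8$. Put
$$s=\min\{n,\lfloor s^*/4\rfloor\}\ge2,\qquad m=\lfloor n/s\rfloor,\qquad h=\frac1{16}\sqrt{\frac{ns}N}.$$
The base distribution has $m$ equal diagonal blocks proportional to $(1/(2s+x+y))_{x,y=1}^s$, and is zero elsewhere. In each block, pair $(x,y)$ with $(y,x)$ for $x<y$. The masses satisfy
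$$\frac1{2ms^2}\le w_i\le\frac2{ms^2}\le\frac4{ns},\qquad\sum_iw_i\ge\frac18.$$
Since $4s\le s^*$, we have $ns/N=s/(s^*)^{4k-3}\le(4s)^{-(4k-4)}$. Thus both (8) and the hypothesis of Lemma 5 hold.

A minor of a block-diagonal matrix is either zero or a product of minors of its blocks. All the perturbed distributions therefore belong to $\mathcal P_{n,k}$. By (9), the risk is at least $h/32$. This is at least $c\sqrt{R_k}$ because $s\ge\min\{n,s^*\}/8$. $\square$

## 4 Connection between Total Positivity and Fast Kernel Summation

Kernel methods and Sinkhorn iterations repeatedly multiply a large matrix by a vector. We now show that, for a strictly totally positive matrix, a blockwise low-rank approximation can be found without reading most of the entries. We count exact arithmetic operations, comparisons and entry queries at unit cost.

**Theorem 4 (Compression in nearly linear time).** *Let $A$ be an $n\times n$ matrix with all minors positive and all entries at most $1$, where $n\ge2$ is a power of two. Let $\eta\in(0,1/2]$. A deterministic algorithm computes a blockwise factorized matrix $\hat A$ with*
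$$\max_{x,y}|A_{xy}-\hat A_{xy}|\le\eta$$
*in $O(n\log n\,\log^4(1/\eta))$ operations. Storing $\hat A$, or multiplying it by a vector, costs $O(n\log n\,\log^3(1/\eta))$.*

*Proof.* Put $k=\lceil\log_2(1/\eta)\rceil+1$ and $\gamma=1/4$. Starting with the whole grid, run Gaussian elimination with complete pivoting on the current square $Q$. This is adaptive cross approximation (Bebendorf, 2000). As soon as every residual entry has absolute value at most $\eta$, accept the current cross approximation. If $k$ pivots exceed $\eta$ in absolute value, split $Q$ and recurse. The error bound holds by construction.

We claim that only bad squares are split. The absolute product of the first $j$ pivots is a minor of order $j$. A split square therefore has $V_j(Q)>\eta^j$ for all $1\le j\le k$. If it were not bad, then $\theta_j(Q)\le1/4$ for all $1\le j<k$, and Theorem 2(b) would give
$$V_k(Q)\le\prod_{j=0}^{k-1}4^{-j}=2^{-k(k-1)}\le\eta^k,$$
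a contradiction. By Lemma 2, the visited squares have total side length $O(k^2n\log n)$.

It remains to find the pivots quickly. Let $X$ and $Y$ be the current pivot rows and columns. If $x<x'$ lie outside $X$, then $X\cup\{x\}\le X\cup\{x'\}$, and the same holds for columns. By (3) and Lemma 1, the absolute values of the residual form a positive $\mathrm{TP}_2$ matrix on the remaining rows and columns. Such a matrix is totally monotone. The algorithm of Aggarwal et al. (1987) finds all row maxima of a totally monotone matrix of side at most $s$ with $O(s)$ evaluations.

Given the stored factors, one residual entry costs $O(k)$ operations. Finding a pivot and storing its row and column thus cost $O(ks)$. A square of side $s$ costs $O(k^2s)$ in all, and its factors have size $O(ks)$. Summing over the visited squares proves the theorem. $\square$

The product $\hat Av$ approximates $Av$ within $\eta\|v\|_1$ in every coordinate. Strict positivity cannot simply be dropped from Theorem 4. A matrix with a single entry equal to $1$ and all others zero is $\mathrm{TP}_\infty$, and locating that entry takes $\Omega(n^2)$ queries.

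## 5 Conclusion

We have determined the minimax rate for learning bivariate totally positive distributions of every order, up to logarithmic factors, and attained it with one polynomial-time estimator. The exponent of $n/N$ in the KL risk is $4/5,\ 8/9,\ 12/13,\dots$ for $k=2,3,4,\dots$, and equals $1$ when all minors are non-negative. The rate comes from the product rule: one partition makes the interactions of all orders small, and the low-rank approximation error is bounded by their product.

We have not optimized the logarithmic factors, and the output of our estimator need not itself be totally positive. Two further questions remain open: the sharp rate for the smaller class of nearly uniform $\mathrm{TP}_k$ distributions with finite $k\ge3$, and a finite-precision version of Theorem 4.
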